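\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}

\begin{document}

\title{Log-concave Mixtures of Beta Distributions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

We call a function $\alpha\geq0$ on an interval \emph{log-concave} when
\begin{equation}\label{def}
\alpha(\lambda u+(1-\lambda)v)\geq\alpha(u)^{\lambda}\alpha(v)^{1-\lambda}
\end{equation}
for all points $u,v$ of the interval and all $\lambda\in(0,1)$. For a
non-negative sequence, the requirement is that
$\alpha_{i+1}\alpha_{j}\geq\alpha_{i}\alpha_{j+1}$ whenever $i<j$.
Equivalently, $\alpha_i^2\geq\alpha_{i-1}\alpha_{i+1}$ and no zero lies
between two positive terms.

Mixing does not preserve log-concavity in general. Mu \cite{mu} showed that
it does for the densities $Beta(M-s+1,s+1)$ when the weights are log-concave
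in $s$, whether $s$ runs over the interval $(0,M)$ or over the integers
$0,\dots,M$. His proof compares two products coefficient by coefficient and
splits the comparison into three inequalities. Each of these needs a
majorization lemma and its own estimate for truncated convolutions of
binomial coefficients.

The discrete case concerns Bernstein polynomials and has several other
proofs. It follows from Gurvits \cite[Proposition 2.7]{gurvits}, who
propagates log-concavity along a linear flow and also notes a route through
mixed volumes. It is also part of the theory of Lorentzian polynomials
\cite[Example 2.26 and Theorem 2.30]{bh}. See further Goodman \cite{goodman},
Bieniek et al.~\cite{bbr}, and Bad\'ia et al.~\cite{bcls}. In the continuous
case the mixture is not a polynomial and $M$ need not be an integer. There we
know of no earlier proof besides Mu's.

This note derives both cases from one identity, using only calculus. The
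statements below include the sharper differential inequality that Mu obtains
in the course of his proof. We write
\[
k_s(x)=\binom{M}{s}(1-x)^{s}x^{M-s},\qquad
\binom{M}{s}=\frac{\Gamma(M+1)}{\Gamma(s+1)\Gamma(M-s+1)}.
\]

\begin{theorem}[Mu, for $M>1$]
Let $M>0$ be real and let $\alpha$ be log-concave on $(0,M)$. Then
\[
f(x)=\int_{0}^{M}\alpha(s)k_s(x)\,ds
\]
satisfies $(M-1)f'^{2}\geq Mff''$ on $(0,1)$ and is log-concave there.
\end{theorem}

\begin{theorem}
Let $M\geq1$ be an integer and let $\alpha_0,\dots,\alpha_M$ be a
log-concave sequence. Then
\[
g(x)=\sum_{i=0}^{M}\alpha_{i}k_i(x)
\]
satisfies $(M-1)g'^{2}\geq Mgg''$ on $(0,1)$ and is log-concave there.
\end{theorem}

In the language of distributions, they read as follows.

\begin{cor}
Let $S$ have a log-concave density on $(0,M)$ with $M>0$, or a log-concave
mass function on $\{0,\dots,M\}$ with $M$ a positive integer. If the law of
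$X$ given $S$ is $Beta(M-S+1,S+1)$, then $X$ has a log-concave density.
\end{cor}

The idea is to work with $Mf+(1-x)f'$ and $Mf-xf'$. These two functions are
mixtures of one positive kernel, with weights $\alpha(s)$ and $\alpha(s+1)$,
and their Wronskian is exactly $(M-1)f'^2-Mff''$. Written as a symmetrized
double integral, the Wronskian has a non-negative integrand. No majorization
and no binomial estimates are needed.

The ingredients are classical. For a polynomial, the two functions are the
partial derivatives of its homogenization. The symmetrization is the one that
proves Chebyshev's integral inequality and the $2\times2$ composition formula
of total positivity \cite{karlin}. Comparing a weight sequence with its shift
is a standard device for ultra log-concave distributions; see Johnson
\cite{johnson} and Daly \cite[Section 4.1]{daly}. The closest earlier proof
appears to be the discrete one in \cite{bcls}, which according to its
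abstract uses the bivariate characterization of the likelihood ratio order.
We have not seen its details, and we claim no priority for the argument in
the discrete case.

\section{Proof of the Theorems}

We begin with two short observations.

\begin{lemma}
Let $\alpha$ be log-concave on $(0,M)$, and set $\alpha=0$ elsewhere. Then
$\alpha(s+1)\alpha(t)\geq\alpha(s)\alpha(t+1)$ for all real $s<t$.
\end{lemma}

\begin{proof}
The extended function still satisfies \eqref{def}. With
$\lambda=1/(t+1-s)$ we have $t=\lambda s+(1-\lambda)(t+1)$ and
$s+1=(1-\lambda)s+\lambda(t+1)$. Apply \eqref{def} to both and multiply.
\end{proof}

\begin{lemma}
For a twice differentiable function $f$, put $A=Mf+(1-x)f'$ and $B=Mf-xf'$.
Then $AB'-A'B=(M-1)f'^{2}-Mff''$.
\end{lemma}

\begin{proof}
Take determinants in
\[
\begin{pmatrix}A&B\\A'&B'\end{pmatrix}
=\begin{pmatrix}Mf&f'\\(M-1)f'&f''\end{pmatrix}
\begin{pmatrix}1&1\\1-x&-x\end{pmatrix}.\qedhere
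\]
\end{proof}

\noindent\textbf{Proof of Theorem 1:}
Extend $\alpha$ by zero. For $-1<s<M$, let
\[
w_s(x)=\frac{\Gamma(M+1)}{\Gamma(s+1)\Gamma(M-s)}(1-x)^{s}x^{M-1-s}>0
\]
be the $Beta(M-s,s+1)$ density. Primes denote derivatives in $x$. We may
differentiate under the integrals below, since a log-concave function on a
bounded interval is bounded and measurable, and each $x$-derivative of $k_s$
and $w_s$ is bounded in $s$, locally uniformly in $x\in(0,1)$.

From $k_s'/k_s=\frac{M-s}{x}-\frac{s}{1-x}$ and $\Gamma(z+1)=z\Gamma(z)$ we
get, for $0<s<M$,
\begin{equation}\label{shift}
Mk_s+(1-x)k_s'=\frac{M-s}{x}\,k_s=w_s,\qquad
Mk_s-xk_s'=\frac{s}{1-x}\,k_s=w_{s-1}.
\end{equation}
Integrating against $\alpha(s)$ shows that the functions of Lemma 2 are
\[
A=\int_{-1}^{M}\alpha(s)\,w_s\,ds,\qquad
B=\int_{-1}^{M}\alpha(t+1)\,w_t\,dt.
\]
Since $w_t'/w_t-w_s'/w_s=\frac{s-t}{x(1-x)}$, it follows that
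\[
AB'-A'B=\int_{-1}^{M}\!\int_{-1}^{M}
\alpha(s)\alpha(t+1)\,\frac{(s-t)\,w_sw_t}{x(1-x)}\,ds\,dt.
\]
Use Lemma 2 on the left, and pair $(s,t)$ with $(t,s)$ on the right:
\begin{multline}\label{main}
(M-1)f'^{2}-Mff''\\
=\iint\limits_{-1<s<t<M}
\bigl[\alpha(s+1)\alpha(t)-\alpha(s)\alpha(t+1)\bigr]
\frac{(t-s)\,w_sw_t}{x(1-x)}\,ds\,dt.
\end{multline}
By Lemma 1 the integrand is non-negative, so $(M-1)f'^2\geq Mff''$.
If $\alpha=0$ almost everywhere, then $f=0$ is log-concave. Otherwise $f>0$
and
\[
(\log f)''=\frac{ff''-f'^2}{f^2}\leq-\frac{f'^2}{Mf^2}\leq0,
\]
as required.\qed

\medskip
The inequality in Theorem 1 is in fact strict unless $f=0$. To see this, let
$a<b$ be the endpoints of the interval on which $\alpha>0$. If
$a-1<s<\min\{a,b-1\}$ and $a<t<b$, then $\alpha(s)=0$ while
$\alpha(s+1)\alpha(t)>0$. The integrand in \eqref{main} is therefore positive
on a rectangle.

\medskip
\noindent\textbf{Proof of Theorem 2:}
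The identities \eqref{shift} hold for $s=0,\dots,M$ once we set
$w_{-1}=w_M=0$. Hence the functions that Lemma 2 attaches to $g$ are
$A=\sum_{i=0}^{M-1}\alpha_iw_i$ and $B=\sum_{j=0}^{M-1}\alpha_{j+1}w_j$.
Expanding $AB'-A'B$ and pairing $(i,j)$ with $(j,i)$ gives
\begin{equation}\label{disc}
(M-1)g'^{2}-Mgg''=\sum_{0\leq i<j\leq M-1}
\bigl[\alpha_{i+1}\alpha_j-\alpha_i\alpha_{j+1}\bigr]
\frac{(j-i)\,w_iw_j}{x(1-x)}.
\end{equation}
Every bracket is non-negative by hypothesis. As above, either $g=0$, or $g>0$
and $(\log g)''\leq0$.\qed

\medskip
Mu observed that geometric sequences give equality in Theorem 2. By
\eqref{disc}, equality at even one point forces every bracket to vanish, so
that $(\alpha_0,\dots,\alpha_{M-1})$ and $(\alpha_1,\dots,\alpha_M)$ are
linearly dependent. Among log-concave sequences, the equality cases are thus
exactly $\alpha_i=p^{M-i}q^{i}$ with $p,q\geq0$ and $0^0=1$, for which
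$g(x)=(px+q(1-x))^M$.

\medskip
\noindent\textbf{Proof of the Corollary:}
The conditional density of $X$ given $S=s$ is $(M+1)k_s$. Take $\alpha$ to be
the density or mass function of $S$. Then $X$ has density $(M+1)f$ or
$(M+1)g$, and the theorems apply.\qed

\section{Applications}

A log-concave density has log-concave distribution and survival functions
\cite{bb}, so every mixture in the Corollary has an increasing failure rate.
Discrete mixtures of this kind appear in reliability theory, where the weights
form the signature of a coherent system \cite{bcls,bbr}. They also appear in
the model of consumer inattention of de Clippel, Eliaz and Rozen \cite{cer},
the application described in \cite{mu}.

The differential inequality says more than log-concavity, because for $f>0$
\[
(f^{1/M})''=-M^{-2}f^{1/M-2}\bigl[(M-1)f'^2-Mff''\bigr].
\]
The $M$-th root of each density in the Corollary is therefore concave, and it
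is strictly concave when $S$ has a density. In that case the density of $X$
tends to zero at both ends of $(0,1)$ by dominated convergence, so it has
exactly one mode.

\end{document}
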